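# A Short Proof for Three Operator Splitting with a Nonconvex Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yurtsever, Mangalick and Sra (2021) showed that Three Operator Splitting (TOS) reaches an expected nonstationarity error of $\mathcal O(T^{-1/3})$ on the sum of a nonconvex differentiable loss and two convex nonsmooth terms. We give a short, self-contained proof of their theorem. Each proximal step yields one inequality between squared distances, and the sum of the two telescopes. No estimate of the distance between the two proximal iterates is needed. The proof lowers the constant from $4$ to $5/4$, and gives the rate $\mathcal O(T^{-1/2})$ with a different step-size. It also covers their results for indicator functions and stochastic gradients.

## 1 Introduction

This note concerns the composite problem

$$\min_{x\in\mathbb R^n}\ f(x)+g(x)+h(x). \tag{1}$$

The loss $f$ is continuously differentiable and need not be convex. The functions $g,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are proper, lower semicontinuous and convex. When they are the indicators of closed convex sets $\mathcal G$ and $\mathcal H$ with a common point, the problem reads

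$$\min_{x\in\mathcal G\cap\mathcal H}\ f(x). \tag{2}$$

The TOS method of Davis and Yin (2017) accesses these problems through $\nabla f$ and the separate proximal operators of $g$ and $h$. Yurtsever, Mangalick and Sra (2021), henceforth YMS, proved rates for it without assuming that $f$ is convex or that $g$ or $h$ is smooth. The obstacle is that TOS evaluates $g$ and $h$ at different points, $z_t$ and $x_t$. Much of their proof goes into showing that these points are close on average. That step turns out to be unnecessary.

**Contributions.**

▷ We prove the main theorem of YMS (their Theorem 1) in a few lines, with the same hypotheses, step-size and output. The only result we quote is the optimality condition of a proximal operator.

▷ Changing one line of the proof gives their theorem for (2), and taking expectations gives their two stochastic theorems. With retuned parameters, the sample complexity falls from $\mathcal O(\epsilon^{-5})$ to $\mathcal O(\epsilon^{-2})$ for (1) and to $\mathcal O(\epsilon^{-3})$ for (2).

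### 1.1 Related Works

One-step inequalities that evaluate $g$ and $h$ at different points are well known. Examples are the fundamental inequality of Davis and Yin (2016) for Douglas–Rachford splitting and the key lemma of YMS. The sum of (6) and (7) below is this known inequality; what differs here is how it is derived and used. The subgradient form of the iteration also appears in the work of Davis and Yin. Atenas and Solodov (2026) use such a form to prove asymptotic results for Clarke regular functions.

Apart from YMS, the closest work is by Yurtsever, Gu and Sra (2021), who obtain $\mathcal O(T^{-1/2})$ rates for convex $f$. They absorb the gradient term into a square, as we do, but leave $h$ evaluated at $x_t$. To move it, they use a fixed-point characterization and a boundedness theorem for the iterates, both in the convex setting. We merge $h$ with the gradient term at the outset and need neither.

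Our ingredients are classical. Observation 1 is a variant of the three-point inequality (Chen and Teboulle, 1993). Inequality (8) is the usual comparison of a Lipschitz function with its Moreau envelope. Completing a square and telescoping is the standard analysis of online gradient and mirror descent (Zinkevich, 2003; Duchi et al., 2010). Weighting infeasibility by a free parameter is familiar from stochastic ADMM (Ouyang et al., 2013).

**Notation.** Norms are Euclidean, $\partial$ is the convex subdifferential, and $\operatorname{dist}(z,\mathcal H)=\inf_{w\in\mathcal H}\|z-w\|$. For a proper lower semicontinuous convex $\psi$ and $\gamma>0$, the minimizer of $\gamma\psi+\frac12\|\cdot-y\|^2$ is written $\operatorname{prox}_{\gamma\psi}(y)$. Its optimality condition is

$$w=\operatorname{prox}_{\gamma\psi}(y)\iff y-w\in\gamma\,\partial\psi(w).$$

## 2 Basic Setup: The Stationarity Gap

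Following YMS, we measure the nonstationarity of $z$ against a comparison point $x$ by

$$\operatorname{gap}(z,x):=\langle\nabla f(z),z-x\rangle+g(z)-g(x)+h(z)-h(x). \tag{3}$$

A feasible $z$ is first-order stationary when $\operatorname{gap}(z,x)\le0$ for every feasible $x$. As in YMS, all guarantees below hold for each fixed $x$, in expectation over the output.

We will use the subgradient inequality in the following form.

**Observation 1.** *If $\psi$ is convex and $p-q\in\gamma\,\partial\psi(w)$, then $w$ minimizes*

$$2\gamma\psi+\|\cdot-p\|^2-\|\cdot-q\|^2.$$

*Proof.* The difference of the two squares is affine with gradient $2(q-p)$, so the whole function has subgradient $0$ at $w$. ∎

## 3 TOS with a Nonconvex Loss

**Algorithm 1 (TOS).** Given $y_1\in\mathbb R^n$ and $\gamma>0$, compute for $t=1,\dots,T$

$$
\begin{aligned}
z_t&=\operatorname{prox}_{\gamma g}(y_t),\\
x_t&=\operatorname{prox}_{\gamma h}(2z_t-y_t-\gamma u_t),\qquad\text{where } u_t=\nabla f(z_t),\\
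y_{t+1}&=y_t-z_t+x_t .
\end{aligned}
$$

The output is $z_\tau$, with $\tau$ uniform on $\{1,\dots,T\}$.

**Theorem 1.** *In Problem (1), suppose that*

*(i) $\operatorname{dom}g$ has diameter at most $D_g$;*

*(ii) $g$ is $L_g$-Lipschitz on $\operatorname{dom}g$;*

*(iii) $\|\nabla f\|\le G_f$ on $\operatorname{dom}g$;*

*(iv) $h$ is $L_h$-Lipschitz on $\mathbb R^n$.*

*Put $M=G_f+L_h$ and $K=G_f+L_g+L_h$, and let $y_1\in\operatorname{dom}g$. For every $\gamma>0$ and every $x\in\operatorname{dom}g$,*

$$\mathbb E_\tau[\operatorname{gap}(z_\tau,x)]\le\frac{\|x-y_1\|^2}{2\gamma T}+\frac{\gamma M^2}{2}. \tag{4}$$

*In particular, the step-size $\gamma=D_g/(2KT^{2/3})$ gives*

$$\mathbb E_\tau[\operatorname{gap}(z_\tau,x)]\le\frac{D_gK}{T^{1/3}}+\frac{D_gM}{4T^{2/3}}\le\frac54\cdot\frac{D_gK}{T^{1/3}}. \tag{5}$$

*Proof.* Fix $t$ and set $\ell=h+\langle u_t,\cdot\rangle$. This function is convex and $M$-Lipschitz, and $\operatorname{gap}(z_t,x)=(g+\ell)(z_t)-(g+\ell)(x)$. The two proximal steps say that

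$$y_t-z_t\in\gamma\,\partial g(z_t),\qquad z_t-y_{t+1}=2z_t-y_t-x_t\in\gamma\,\partial\ell(x_t).$$

Hence, by Observation 1,

$$2\gamma g(x)+\|x-y_t\|^2-\|x-z_t\|^2\ \ge\ 2\gamma g(z_t)+\|z_t-y_t\|^2, \tag{6}$$

$$2\gamma\ell(x)+\|x-z_t\|^2-\|x-y_{t+1}\|^2\ \ge\ 2\gamma\ell(x_t)+\|x_t-z_t\|^2-\|x_t-y_{t+1}\|^2. \tag{7}$$

Since $\ell$ is $M$-Lipschitz and $d^2-2\gamma Md\ge-\gamma^2M^2$ for every real $d$,

$$2\gamma\ell(x_t)+\|x_t-z_t\|^2\ \ge\ 2\gamma\ell(z_t)-\gamma^2M^2. \tag{8}$$

Add the three inequalities. The last terms of (6) and (7) cancel because $x_t-y_{t+1}=z_t-y_t$, and what remains is

$$2\gamma\operatorname{gap}(z_t,x)\le\|x-y_t\|^2-\|x-y_{t+1}\|^2+\gamma^2M^2. \tag{9}$$

Summing over $t$ and dividing by $2\gamma T$ gives (4). Then (5) follows from $\|x-y_1\|\le D_g$ and $M\le K$. ∎

Theorem 1 of YMS is (5) with $4$ in place of $5/4$. Their proof has five stages:

- derive a one-step inequality by regrouping inner products and applying the cosine rule;
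- average it and apply Jensen's inequality to the residual $\|x_\tau-z_\tau\|$;
- bound the gap from below, using (i)–(iv);
- solve the resulting quadratic inequality for $\mathbb E_\tau\|x_\tau-z_\tau\|$;
- substitute the solution back, to pass from the pair $(x_\tau,z_\tau)$ to the point $z_\tau$.

Here the first stage needs no regrouping. The two subgradient steps form a path $y_t\to z_t\to y_{t+1}$, and the squared distances to $x$ telescope along it. The residual estimate in the other four stages is replaced by the single line (8).

**Remark 1.** Three further points about Theorem 1:

1. The proof of (4) uses neither (i) nor (ii). The constant $L_g$ enters (5) only through the prescribed step-size. If $g$ is an indicator function, taking $L_g=0$ recovers Corollary 1 of YMS.
2. Assumption (iv) is used only between $x_t$ and $z_t$. It therefore suffices that $h$ be $L_h$-Lipschitz on $\operatorname{dom}h\supseteq\operatorname{dom}g$, a relaxation that YMS also mention.
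3. Equality can hold in (4). Take $n=1$, $f(w)=G_fw$, $h(w)=L_hw$, and let $g$ be the indicator of $[0,\gamma MT]$. With $y_1=\gamma MT$ we have $z_t=\gamma M(T+1-t)$, and at $x=0$ both sides equal $\gamma M^2(T+1)/2$.

**Corollary 1.** *Under (i), (iii) and (iv), with $y_1\in\operatorname{dom}g$ and $\gamma=D_g/(M\sqrt T)$,*

$$\mathbb E_\tau[\operatorname{gap}(z_\tau,x)]\le\frac{D_gM}{\sqrt T}\qquad\text{for all }x\in\operatorname{dom}g.$$

*Proof.* Substitute this step-size into (4). ∎

In Problem (2) the function $h$ is not Lipschitz. This affects only inequality (8).

**Theorem 2.** *In Problem (2), suppose that $\mathcal G$ has diameter at most $D_{\mathcal G}$ and that $\|\nabla f\|\le G_f$ on $\mathcal G$. Let $y_1\in\mathcal G$. For all $\gamma>0$, $\lambda\ge0$ and $x\in\mathcal G\cap\mathcal H$,*

$$\mathbb E_\tau\big[\langle\nabla f(z_\tau),z_\tau-x\rangle+\lambda\operatorname{dist}(z_\tau,\mathcal H)\big]\le\frac{D_{\mathcal G}^2}{2\gamma T}+\frac{\gamma(G_f+\lambda)^2}{2}. \tag{10}$$

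*In particular, the step-size $\gamma=D_{\mathcal G}/(2G_fT^{2/3})$ gives*

$$\mathbb E_\tau[\langle\nabla f(z_\tau),z_\tau-x\rangle]\le\frac54\cdot\frac{G_fD_{\mathcal G}}{T^{1/3}},\qquad \mathbb E_\tau[\operatorname{dist}(z_\tau,\mathcal H)]\le\frac{3D_{\mathcal G}}{T^{1/3}}. \tag{11}$$

*Proof.* Inequalities (6) and (7) still hold. Since $x_t\in\mathcal H$, we have $\operatorname{dist}(z_t,\mathcal H)\le\|x_t-z_t\|$, and so

$$\ell(x_t)=\langle u_t,x_t\rangle\ge\langle u_t,z_t\rangle+\lambda\operatorname{dist}(z_t,\mathcal H)-(G_f+\lambda)\|x_t-z_t\|.$$

Complete the square as in (8) and add (6) and (7). This gives

$$2\gamma\big[\langle u_t,z_t-x\rangle+\lambda\operatorname{dist}(z_t,\mathcal H)\big]\le\|x-y_t\|^2-\|x-y_{t+1}\|^2+\gamma^2(G_f+\lambda)^2, \tag{12}$$

and summing over $t$ gives (10).

The first bound in (11) is the case $\lambda=0$. For the second, take $\lambda=G_fT^{1/3}$. Each term on the right of (10) is then at most $G_fD_{\mathcal G}$, and the inner product on the left is at least $-G_fD_{\mathcal G}$. Hence $\lambda\,\mathbb E_\tau[\operatorname{dist}(z_\tau,\mathcal H)]\le3G_fD_{\mathcal G}$. ∎

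## 4 TOS with Stochastic Gradients

Now let $f(x)=\mathbb E_\xi\tilde f(x,\xi)$, and assume that for all $x$

$$\mathbb E_\xi\nabla\tilde f(x,\xi)=\nabla f(x),\qquad \mathbb E_\xi\|\nabla\tilde f(x,\xi)-\nabla f(x)\|^2\le\sigma^2.$$

In Algorithm 1, let $u_t$ be the average of $\nabla\tilde f(z_t,\xi)$ over $b$ fresh independent samples, and put $s=\sigma/\sqrt b$. Expectations are now over both the samples and the independent index $\tau$.

**Theorem 3.** *Under the hypotheses of Theorems 1 and 2 respectively, (4) and (10) hold for stochastic TOS with $G_f+s$ in place of $G_f$.*

*Proof.* The derivations of (9) and (12) apply to any vector $u_t$. They therefore hold on every sample path, with $u_t$ in place of $\nabla f(z_t)$ and $\|u_t\|$ in place of $G_f$. Sum over $t$ and take expectations. Since $z_t$ is bounded and depends only on earlier samples,

$$\mathbb E\langle u_t,z_t-x\rangle=\mathbb E\langle\nabla f(z_t),z_t-x\rangle.$$

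Independence of the samples gives $\mathbb E\|u_t-\nabla f(z_t)\|^2\le s^2$. By the triangle inequality in $L^2$, it follows that $\mathbb E[(\|u_t\|+c)^2]\le(G_f+s+c)^2$ for $c=L_h$ and for $c=\lambda$. ∎

Theorems 3 and 4 of YMS follow by inserting their step-size and batch size; the Appendix gives the arithmetic. Large batches are not needed, however.

**Corollary 2.** *With one sample per iteration and a suitable step-size, $\mathcal O(\epsilon^{-2})$ samples make the expected gap in Problem (1) at most $\epsilon$. In Problem (2), $\mathcal O(\epsilon^{-3})$ samples make both expected errors at most $\epsilon$.*

*Proof.* Apply Theorem 3 with $b=1$. Then choose $\gamma$ and $\lambda$ as in Corollary 1 and Theorem 2, with $G_f+\sigma$ in place of $G_f$. ∎

## 5 Conclusions

The main theorem of YMS follows from two subgradient inequalities and one completed square. The loss enters only through the size of its gradient. The theorem is thus a regret bound for arbitrary bounded linear losses, which explains why convexity of $f$ plays no role.

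Two questions are not addressed here.

(i) Our bounds, like those of YMS, control $\sup_x\mathbb E[\operatorname{gap}(z_\tau,x)]$. Under what assumptions can the supremum be moved inside the expectation?

(ii) For Problem (2), can both errors decay faster than $T^{-1/3}$ without a regularity condition on $\mathcal G\cap\mathcal H$?

## Appendix: Recovering the Constants of YMS

The supplement of YMS states each theorem with somewhat sharper constants than their main text. We check that these versions follow too.

Write $r=T^{-1/3}\le1$ and let $D$ be the relevant diameter. For Problem (2), set $K=M=G_f$. The parameters of YMS are $\gamma=Dr^2/(2K)$ and $b=\lceil1/(2K^2r^2)\rceil$. Hence $D^2/(2\gamma T)=DKr$ and $s\le\sqrt2K\sigma r$.

**Nonstationarity.** With exact gradients, (4) and (10) with $\lambda=0$ give $DKr+DMr^2/4$. This is at most their bound $DKr+DM(r+r^{3/2}+r^2)$.

With stochastic gradients, Theorem 3 gives

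$$DKr+\frac\gamma2(M+s)^2\le DKr+\gamma(K^2+s^2)\le DK\Big(r+\frac{r^2}2+\sigma^2r^4\Big).$$

This is at most $DK(2+\sigma^2)r$, the first of the nonnegative terms in their bound.

**Infeasibility.** By (10), Theorem 3 and $\langle\nabla f(z_\tau),z_\tau-x\rangle\ge-KD$, every $\lambda>0$ satisfies

$$\mathbb E[\operatorname{dist}(z_\tau,\mathcal H)]\le\frac{KD(1+r)}{\lambda}+\frac{Dr^2}{4K}\cdot\frac{(K+s+\lambda)^2}{\lambda}.$$

Take $\lambda=2K/r+s$. The first term is at most $D(r+r^2)/2$. For the second, the Cauchy–Schwarz inequality gives

$$\frac{(K+2K/r+2s)^2}{2K/r+s}\le\frac{(K+2K/r)^2}{2K/r}+4s=\frac{K(2+r)^2}{2r}+4s.$$

Altogether,

$$\mathbb E[\operatorname{dist}(z_\tau,\mathcal H)]\le D\Big(r+r^2+\frac{r^3}8+\sqrt2\,\sigma r^3\Big).$$

This is at most their stochastic bound $D\big(\sqrt2\,r+\sqrt{4+2\sigma^2}\,r^{3/2}+2r^2\big)$. For $\sigma=0$ it is also at most their deterministic bound $D(r+r^{3/2}+r^2)$.
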